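# Reconciling Communication Compression and Sub-Gaussian Confidence in Distributed Mean Estimation: Two Rounds Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean of a heavy-tailed distribution can be estimated as accurately as that of a Gaussian, but the number of bits this takes on distributed data has not been determined. With $n$ workers, dimension $d$ and failure probability $e^{-\ell}$, median-of-means estimators transmit about $d\ell$ numbers, while the known lower bound is $nd$ bits. We close this gap up to a logarithmic factor, for $n\le \ell\le d$ and $n$ above a constant. The answer depends on interaction: one-round protocols need $\tilde\Theta(d\ell)$ bits, two-round protocols need $\tilde\Theta(nd+\ell^2)$ bits, and further rounds do not help. Our two-round algorithm, MaSeM, compresses the workers' messages with a common random mask and selects reliable data from the compressed messages alone. It also tolerates a constant fraction of Byzantine workers who know the mask. For a range of smaller budgets, we determine the optimal error in both models up to logarithmic factors.

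## 1 Introduction

Averaging vectors held by different workers is the basic operation of distributed learning. Each worker summarizes its samples, and a server combines the summaries into an estimate of their common mean. The estimate should be accurate with very high probability, and the summaries should be short.

The first requirement is delicate when the data are heavy-tailed. Lugosi and Mendelson (2019) showed that $N$ samples with covariance $\Sigma$ suffice for the *sub-Gaussian* error
$$O\Big(\sqrt{(\operatorname{tr}\Sigma+\ell\|\Sigma\|)/N}\Big)$$
with probability $1-e^{-\ell}$, with no assumption on higher moments. Their estimator splits the data into about $\ell$ buckets and aggregates the bucket means robustly, as do its efficient successors (Hopkins, 2020; Diakonikolas et al., 2020; Depersin and Lecué, 2022).

The second requirement has its own literature, which mostly concerns light tails and mean squared error. For $n$ workers with Gaussian data in $\mathbb R^d$, the centralized rate costs $\tilde\Theta(nd)$ bits, with or without interaction (Zhang et al., 2013; Garg et al., 2014; Braverman et al., 2016).

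Existing methods give up one of the two requirements when $\ell\gg n$. Sending every bucket mean preserves the sub-Gaussian error but takes $d\ell$ numbers. Clipping needs only one vector per worker, but its best guarantee has $\ell\sqrt{\|\Sigma\|\operatorname{tr}\Sigma}$ in place of $\ell\|\Sigma\|$ (Das et al., 2024). To our knowledge, it was open whether high confidence has any communication cost beyond $nd$.

We settle this question with an algorithm called **Ma**sked **Se**lection of **M**eans (**MaSeM**) and two lower bounds. The algorithm builds on the *global mask* that Gupta et al. (2025) use in their Byzantine-robust optimizer RoSDHB. If all workers apply the same random linear compressor, compression commutes with averaging, so its distortion scales with the average and not with the individual messages. The same holds for every linear combination of the messages. A server can therefore decide which buckets are reliable from $O(\ell)$ numbers per bucket, whatever the dimension. Each worker then uploads a single $d$-dimensional vector.

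**We make three contributions.** (i) MaSeM attains the sub-Gaussian error with $\tilde O(nd+\ell^2)$ bits in two rounds, even with Byzantine workers. (ii) Every one-round protocol needs $\Omega(d\ell)$ bits, and every protocol needs $\Omega(nd+\ell^2)$. Thus interaction gives a polynomial saving in mean estimation without any sparsity. (iii) Below these budgets, we obtain matching error bounds in both models, up to logarithms, when there are enough workers.

Section 2 fixes the model and reviews earlier work. Section 3 presents MaSeM, Section 4 gives the lower bounds, and Section 5 lists what remains open. Full proofs are in the appendices.

## 2 Problem Setting & Background

We write $\|\cdot\|$ for the Euclidean and operator norms, and $c,C$ for positive universal constants.

**Distributed mean estimation.** Each of $n$ workers holds $m$ independent samples from an unknown distribution on $\mathbb R^d$ with mean $\mu$ and covariance $\Sigma$. Let $N=nm$ and $L=\log(2Nd)$.

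**Assumption 1 (Finite covariance).** The distribution belongs to the class $\mathcal P_r$ defined by $\|\mu\|\le1$, $\Sigma\preceq I$ and $\operatorname{tr}\Sigma\le r$, for an integer $1\le r\le d$.

Some bound on $\mu$ is needed for finitely many bits to suffice.

**Definition 1 (Radius).** A protocol has radius $R$ on $\mathcal P_r$ if its output satisfies $\Pr(\|\hat\mu-\mu\|>R)\le e^{-\ell}$ for every distribution in $\mathcal P_r$.

Without communication limits, the optimal radius satisfies $NR^2\asymp r+\ell$ when $N\ge C(r+\ell)$ and $\ell\ge C$. We assume $\ell\ge n$ throughout. If $n\ge C\ell$, the workers can send their empirical means to a sub-Gaussian estimator. The cases in between are covered by raising $\ell$ to $n$.

**Communication.** All parties share a random string that is independent of the data. In a *one-round* protocol, worker $i$ sends $B_i$ bits that depend on its data and the string, with $\sum_iB_i\le B$. In a *two-round* protocol, the server replies and the workers send a second message, with at most $B$ bits in total.

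In a *general* protocol, the workers write at most $B$ bits on a public board. The board and the string determine the next speaker and the output. This model includes any number of rounds with the server.

**Byzantine workers.** Our upper bounds allow an adversary to see all samples and the shared string, and then to control $f\le n/1600$ workers. Our lower bounds hold with $f=0$.

**Robust aggregation.** We use a single aggregation rule.

**Definition 2 (Concentration).** Vectors $x_1,\dots,x_K$ are $(\eta,\tau)$-concentrated at $\nu$ if some set $\mathcal I$ of at least $(1-\eta)K$ indices, called a *core*, satisfies
$$\sum_{t\in\mathcal I}(x_t-\nu)(x_t-\nu)^\top\preceq K\tau^2I .$$

The rule $F_\eta$ returns a core $\mathcal I$ and its mean $\nu$ for which $\tau$ is smallest. This is the SMEA rule of Allouah et al. (2023). It takes exponential time as written; we measure only communication.

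**Combining confidence and compression.** Tsai et al. (2022) and Das et al. (2024) point out the gap between the $d\ell$ numbers used by optimal estimators and the $O(d)$ numbers used by clipping. They study storage, as do Diakonikolas et al. (2022) and Pensia et al. (2026) for contaminated streams. Random projections have been used to accelerate robust aggregation (Dong et al., 2019), in a setting where the aggregator holds the full vectors. Dagan and Shamir (2018) prove quadratic communication bounds for detecting correlations, and Acharya et al. (2022) show that interaction helps for sparse means. These results do not determine the communication cost of high confidence.

## 3 Our Algorithm: Masked Selection of Means (MaSeM)

Algorithm 1 states the method. Section 3.1 explains its steps and cost, and Section 3.2 gives its guarantee. A *mask with $k$ rows* is a $k\times d$ matrix with independent uniform entries in $\{\pm1/\sqrt k\}$, generated from the shared string.

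> **Algorithm 1: MaSeM**
>
> **Input:** a number of groups $G\in\{1,\dots,n\}$. Set $q=\lfloor n/G\rfloor$, $J=\lceil 20000\,\ell/n\rceil$, $K=qJ$ and $k=\lceil CK\rceil$.
>
> Form $G$ disjoint groups of $q$ workers. **For** each group, in parallel:
>
> 1. Draw one mask $S$ with $k$ rows for the whole group.
> 2. Each **worker** forms $J$ buckets of $\lfloor m/J\rfloor$ samples and sends $SY_t$ for each of its bucket means $Y_t$.
> 3. The **server** applies $F_{0.02}$ to the $K$ messages and tells each worker which of its buckets are in the core.
> 4. Each **worker** $i$ sends the mean $V_i$ of its selected buckets, or $0$ if there are none.
> 5. The **server** applies $F_{0.05}$ to the $q$ vectors $V_i$ to get the group estimate.
>
> The **server returns** the result of $F_{1/4}$ on the $G$ group estimates.

### 3.1 Description of MaSeM

The main case is $G=1$, in which all workers use one mask. The errors $Y_t-\mu$ span a space of dimension at most $K=O(\ell)$, and the mask preserves lengths in this space up to a factor of two. Honest buckets whose compressed errors are not aligned therefore have uncompressed errors that are not aligned either. Step 3 finds such a set. Step 5 deals with Byzantine workers, whose second message need not agree with their first. Taking $G>1$ shortens the masks at the price of accuracy.

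**Finite precision.** Before starting, each worker replaces samples of norm above $2\sqrt{Nd}$ by zero and rounds all coordinates to multiples of $1/\sqrt{Nd}$. It transmits means as sums together with counts. After a known rescaling, each transmitted number is then an integer of $O(L)$ bits.

**MaSeM complexity.** Steps 2 and 3 use $O(L\ell^2/G)$ bits, and Step 4 uses $O(ndL)$. When $G=n$, each worker can carry out Steps 2 and 3 by itself, which gives a one-round protocol with $O(ndL)$ bits.

**A one-round variant with local masks.** Each worker forms $2J$ buckets of equal size. It applies $F_{0.01}$ to the first $J$ bucket means and sends the result $\mu_i$. For each remaining bucket it sends $S_tY_t$, where $S_t$ is an independent mask with $k$ rows. The server returns $F_{1/4}$ applied to the $nJ$ vectors
$$\hat Y_t=\mu_i+S_t^\top(S_tY_t-S_t\mu_i),$$
where $i$ is the owner of bucket $t$. For any $k\ge1$, this takes $O((nd+\ell k)L)$ bits.

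### 3.2 Analysis of MaSeM

The following result is proved in Appendix A.

**Theorem 1.** *Let $N\ge C\ell$, $B\ge CndL$ and $f\le n/1600$. With at most $B$ bits and no knowledge of $r$, the following radii are attainable on $\mathcal P_r$:*
$$\text{two rounds:}\quad NR^2\le C\Big(r+\ell+r\min\Big\{n,\frac{L\ell^2}{B}\Big\}\Big),$$
$$\text{one round:}\quad NR^2\le C\Big(r+\ell+r\min\Big\{n,\frac{L\ell(d+\ell)}{B}\Big\}\Big).$$

*Proof sketch.* The bucket means of a group are concentrated at $\mu$ with $\tau^2=O((\ell+rG)/N)$. The mask carries this property to the compressed messages, and carries the server's selection back to $\mathbb R^d$. We take $G\approx L\ell^2/B$. With local masks, each $\hat Y_t$ is unbiased but has extra variance in all $d$ directions, which gives the second bound. ∎

## 4 Lower Bounds

Both communication terms in Theorem 1 are unavoidable. Appendix B contains the proofs.

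**Theorem 2.** *Let $\ell\ge C$, $N\ge r+\ell$ and $B\ge nd$, and set $A_0=\min\{(nr/\ell)^{1/4},N/\ell\}$. A $B$-bit protocol with radius $R$ on $\mathcal P_r$ satisfies*
$$NR^2\ge c\Big(r+\ell+\frac{\ell A}{\log(2+A)}\Big),$$
*where $A=\min\{r\ell/B,A_0\}$ for general protocols and $A=\min\{r(d+\ell)/B,A_0\}$ for one-round protocols.*

*Proof sketch.* We use distributions with rare large values that point against the mean. With probability well above $e^{-\ell}$, these values occur often enough to cancel the mean, and each worker's data look like pure noise. A transport inequality shows that distinguishing this event from a zero mean takes about $r\ell/A$ bits.

For one round, we also place the data near an unknown $r$-dimensional subspace. No worker knows which combination of its samples the server needs, so each bit carries only $O(A/r)$ units of Fisher information about the $d$-dimensional target. ∎

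The two theorems determine the cost of the sub-Gaussian error.

**Corollary 1.** *Fix $\alpha\ge C$. There are $n_0,c_\alpha>0$, depending only on $\alpha$, such that the following holds when $n_0\le n\le\ell\le d$ and $N\ge n_0d$. Let $B^{(1)},B^{(2)},B^{(\infty)}$ be the least budgets with which one-round, two-round and general protocols can attain radius $\sqrt{\alpha(r+\ell)/N}$ on each $\mathcal P_r$. Then*
$$c_\alpha\, d\ell\le B^{(1)}\le C\,d\ell L,$$
$$c_\alpha(nd+\ell^2)\le B^{(\infty)}\le B^{(2)}\le C(nd+\ell^2)L .$$

**Tightness of the bounds.** Theorems 1 and 2 agree up to logarithms whenever the first term attains the minimum that defines $A$. Some condition on the number of workers is necessary: the case $G=n$ loses only a factor $O(n)$ in squared radius and sends one vector per worker.

**Interplay between confidence and interaction.** For $\ell=\sqrt d$ and a large constant $n$, one round costs $\tilde\Theta(d^{3/2})$ bits and two rounds cost $\tilde\Theta(d)$. The feedback responsible for this saving is one bit per bucket. More generally, two rounds make confidence free, up to the factor $L$, for all $\ell\le\min\{d,\sqrt{nd}\}$.

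**Comparison with earlier methods.** The table takes $n\le\ell\le d$ and omits logarithms and lower-order terms.

| Method | Bits | $NR^2$ |
|---|---|---|
| Sending all bucket means | $d\ell$ | $r+\ell$ |
| Median of local sub-Gaussian estimates (cf. Minsker, 2015) | $nd$ | $nr+\ell$ |
| Clipped SGD passed between workers (Das et al., 2024) | $nd$ | $r+\ell\sqrt r$ |
| MaSeM | $nd+\ell^2$ | $r+\ell$ |

By Corollary 1, the first row is optimal among one-round protocols, and the last is optimal among all protocols.

## 5 Concluding Remarks

A common mask lets the server select reliable data in a dimension set by the confidence level. With one round of feedback, this gives the sub-Gaussian error at the least possible communication, up to a logarithmic factor. Without feedback, no protocol improves substantially on sending the bucket means.

The logarithmic gaps remain. We have also not determined the optimal error when the budget is so small that $A=A_0$. Another direction is to extend the two-round scheme to stochastic convex optimization.

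## Appendix A. Proofs for MaSeM

**Preprocessing.** Under Assumption 1, $\mathbb E XX^\top\preceq2I$ and $\mathbb E\|X\|^2\le2r$. A sample is therefore zeroed with probability at most $1/(2N)$. By Cauchy–Schwarz, this moves the mean by at most $1/\sqrt N$. Rounding moves each sample by at most $1/\sqrt N$. The new samples have covariance at most $6I$, with trace at most $6r$. The bounds of Theorem 1 absorb the shift of $2/\sqrt N$, so in this appendix $\mu$ denotes the new mean.

We use the following standard fact (Vershynin, 2018, Theorem 4.6.1). For a fixed subspace of dimension at most $K$, a mask with $k\ge CK$ rows satisfies, with probability at least $1-e^{-K}$,
$$\tfrac12\|x\|\le\|Sx\|\le2\|x\|\quad\text{for all $x$ in the subspace.}\tag{1}$$

**Lemma A.1.** *Suppose that $x_1,\dots,x_K$ are $(\eta,\tau)$-concentrated at $\mu$, with $\eta\le1/4$. Then the center $\nu$ returned by $F_\eta$ satisfies $\|\nu-\mu\|\le3\tau$.*

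*Proof.* For a fixed core, centering at its mean minimizes the matrix in Definition 2. So the returned core has parameter at most $\tau$. The two cores share at least $K/2$ indices. Project on the direction of $\nu-\mu$ and apply the triangle inequality in $\ell_2$ over these indices. This gives $\sqrt{K/2}\,\|\nu-\mu\|\le2\tau\sqrt K$. ∎

Versions of the next lemma appear in Depersin and Lecué (2022) and Diakonikolas et al. (2020). We prove it by the barrier method of Batson et al. (2012), adapted as in Srivastava and Vershynin (2013) and Cohen et al. (2016).

**Lemma A.2.** *Let $Y_1,\dots,Y_K$ be independent, with mean $\mu$ and covariances at most $\Gamma$. With probability at least $1-e^{-K/600}$, they are $(0.01,\tau)$-concentrated at $\mu$, where*
$$\tau^2=800\big(\|\Gamma\|+\operatorname{tr}\Gamma/K\big).$$

*Proof.* We may assume $\Gamma\ne0$. Start with $H=0$ and $u=800\operatorname{tr}\Gamma$, and let $\Delta=800\|\Gamma\|$. We process the vectors in order and maintain
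$$H\prec uI,\qquad \Phi:=\operatorname{tr}\big(\Gamma(uI-H)^{-1}\big)\le1/800 .$$
At step $t$, let $x=Y_t-\mu$ and $M=((u+\Delta)I-H)^{-1}$. Accept $t$ if
$$x^\top Mx\le\tfrac12\quad\text{and}\quad x^\top M\Gamma Mx\le\tfrac\Delta2\operatorname{tr}(\Gamma M^2).$$
Add $xx^\top$ to $H$ if $t$ is accepted. In either case, add $\Delta$ to $u$.

Raising $u$ lowers $\Phi$ by at least $\Delta\operatorname{tr}(\Gamma M^2)$. The first acceptance condition keeps $H\prec uI$. By the Sherman–Morrison formula, acceptance raises $\Phi$ by
$$\frac{x^\top M\Gamma Mx}{1-x^\top Mx}\le\Delta\operatorname{tr}(\Gamma M^2).$$
So both invariants persist.

Given the past, $\mathbb E\,x^\top Mx\le1/800$ and $\mathbb E\,x^\top M\Gamma Mx\le\|\Gamma\|\operatorname{tr}(\Gamma M^2)$. By Markov's inequality, each step rejects with conditional probability at most $1/200$. By Chernoff's bound, more than $K/100$ rejections occur with probability at most $e^{-K/600}$. At the end $H\prec uI=K\tau^2I$, so the accepted indices form a core. ∎

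The next lemma is where the common mask is used.

**Lemma A.3.** *Consider a group with at most $q/100$ Byzantine workers. Suppose that its $K$ true bucket means are $(0.01,\tau)$-concentrated at $\mu$, and that (1) holds on the span of the vectors $Y_t-\mu$. Then the group estimate is within $69\tau$ of $\mu$.*

*Proof.* For a set $\mathcal J$ of buckets, let $D_{\mathcal J}$ be the matrix with columns $Y_t-\mu$, $t\in\mathcal J$. By (1),
$$\tfrac12\|D_{\mathcal J}\|\le\|SD_{\mathcal J}\|\le2\|D_{\mathcal J}\|\quad\text{for every }\mathcal J.\tag{2}$$
Removing the Byzantine buckets from the true core shows that the received messages are $(0.02,2\tau)$-concentrated at $S\mu$. The server's core $\mathcal I$ thus has parameter at most $2\tau$. By Lemma A.1, its center is within $6\tau$ of $S\mu$.

Let $\mathcal J$ be the set of honest buckets in $\mathcal I$. Then $\|SD_{\mathcal J}\|\le(2+6)\tau\sqrt K$, and (2) gives $\|D_{\mathcal J}\|\le16\tau\sqrt K$.

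At most $0.04q$ workers have fewer than $J/2$ selected buckets. Hence at least $0.95q$ workers are honest and have at least $J/2$ selected buckets. Summing over these workers, Jensen's inequality gives, for every unit vector $e$,
$$\sum_i\langle e,V_i-\mu\rangle^2\le\frac2J\|D_{\mathcal J}\|^2\le512\,q\tau^2 .$$
The vectors $V_i$ are therefore $(0.05,23\tau)$-concentrated at $\mu$, and Lemma A.1 finishes the proof. ∎

**Proof of Theorem 1.** Since $n\le\ell$ and $N\ge C\ell$, we have $nJ\asymp\ell$ and $m\ge2J$. In both protocols, the covariance $\Gamma$ of a bucket mean satisfies
$$\|\Gamma\|\le CJ/m\le C'\ell/N,\qquad\operatorname{tr}\Gamma\le CrJ/m\le C'r\ell/N .$$

*Two rounds.* As $qG\ge n/2$, the parameter of Lemma A.2 for one group satisfies $\tau^2\le C(\ell+rG)/N$. Call a group *unlucky* if the conclusion of that lemma fails, or if (1) fails on the span of its errors. These events depend only on the true data and the masks. They are independent across groups, and each has probability at most $2e^{-K/600}$. The probability that at least $G/8$ groups are unlucky is at most
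$$2^G\big(2e^{-K/600}\big)^{G/8}\le e^{G-KG/4800}\le e^{-\ell},$$
because $G\le\ell$ and $KG\ge10000\,\ell$.

At most $100f/q\le G/8$ groups contain more than $q/100$ Byzantine workers. By Lemma A.3, at least three quarters of the group estimates are then within $69\tau$ of $\mu$. Lemma A.1 bounds the final error by $207\tau$.

Choose $G=\min\{n,\lceil C''L\ell^2/B\rceil\}$ with $C''$ large enough. The costs in Section 3.1 are then at most $B$, and the first bound follows.

*One round.* By Lemmas A.1 and A.2, each true local estimate satisfies $\|\mu_i-\mu\|^2\le C\operatorname{tr}\Gamma$ except with probability $e^{-J/600}$. So at least $7n/8$ of them do, except with probability $2^ne^{-nJ/4800}\le e^{-3\ell}$. Condition on these estimates.

For fixed $x$, the vector $S_t^\top S_tx$ has mean $x$ and covariance
$$\tfrac1k\big(\|x\|^2I+xx^\top-2\operatorname{diag}(x_1^2,\dots,x_d^2)\big)\preceq\tfrac2k\|x\|^2I .$$
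For workers with an accurate $\mu_i$, the true vectors $\hat Y_t$ are therefore independent, with mean $\mu$ and covariance at most $\Gamma+(C\operatorname{tr}\Gamma/k)I$. Apply Lemma A.2 to all $nJ$ vectors, with those of the other workers replaced by $\mu$. Then remove the replaced and the Byzantine vectors from the core.

Since $0.01+1/8+1/1600<1/4$, the server's vectors are $(1/4,\tau')$-concentrated at $\mu$, where
$$\tau'^2\le\frac CN\Big(r+\ell+\frac{r(d+\ell)}k\Big).$$
The total failure probability is at most $e^{-3\ell}+e^{-nJ/600}\le e^{-\ell}$, and Lemma A.1 bounds the error by $3\tau'$.

Take $k=\lfloor B/(C''L\ell)\rfloor$. If $k=0$ or $(d+\ell)/k>n$, use MaSeM with $G=n$ instead. In both of these cases $n\le CL\ell(d+\ell)/B$, so the second bound follows. ∎

## Appendix B. Proofs of the Lower Bounds

**Notation.** Let $\gamma$ be the standard Gaussian measure, and let $D_2(Q\|P)=\log\int(dQ/dP)^2dP$. Recall that $\mathrm{KL}\le D_2$ and that both satisfy the data processing inequality. For every event $E$,
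$$\mathrm{KL}(Q\|P)\ge Q(E)\log\frac1{P(E)}-\log2 .\tag{3}$$
If $\gamma(E)>0$, the inequality of Talagrand (1996) gives a coupling of $Z\sim\gamma$ and $Z'\sim\gamma(\cdot\mid E)$ such that
$$\|\mathbb EZ'\|^2\le\mathbb E\|Z-Z'\|^2\le2\log\frac1{\gamma(E)} .\tag{4}$$
For matrices, the norms in (4) are Frobenius norms. Finally, a standard Gaussian $d\times r$ matrix has operator norm above $\sqrt d+\sqrt r+t$ with probability at most $e^{-t^2/2}$.

### B.1 The hard distributions

Fix $\varepsilon\in(0,1/6]$ and an integer $b$ such that
$$1/\varepsilon\le b\le\min\{m,\varepsilon^3r\},\qquad\Lambda:=nb\varepsilon\log(1/\varepsilon)\le\ell/240 .\tag{5}$$
These conditions imply $d\ge r\ge1296$ and $\ell\ge240$. Put $\lambda=b/m$ and $v=1/(\varepsilon r)$.

A *label* takes either the common value $1/\sqrt r$ or the rare value $-(1-\varepsilon)/(\varepsilon\sqrt r)$. We use two laws for it.

- Under the true law $\pi_0$, the rare value has probability $\varepsilon^2$. The mean is $(1-\varepsilon)/\sqrt r$ and the second moment is at most $2/r$.
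- Under the tilted law $\pi$, the rare value has probability $\varepsilon$. The mean is zero and the second moment is at most $v$.

Let $w\in\mathbb R^r$. Each sample is independently *active* with probability $\lambda$, and inactive samples equal zero. An active sample has a latent vector $z=aw+g$, where $a\sim\pi_0$ and $g\sim N(0,I_r)$. If $\|w\|^2\le2r$, then $\mathbb Ezz^\top\preceq5I$.

Suppose that a worker has $b$ active samples, with label vector $a\in\mathbb R^b$. By (5), $\|a\|^2\le b/(\varepsilon^2r)\le1/6$. With $\Xi$ a standard Gaussian $b\times r$ matrix, define two laws for the worker's latent matrix:
$$P_{a,w}:\ Z=aw^\top+\Xi,\qquad\quad Q_{a,w}:\ Z=aw^\top+(I-aa^\top)^{1/2}\,\Xi .$$
The first is the true conditional law. The next lemma bounds the cost of fixing the number of active samples, tilting the labels, and passing to the second law.

**Lemma B.1.** *Let $\mathcal E$ be the event that every worker has exactly $b$ active samples. Then, for every $w$,*
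$$\log\frac1{\Pr(\mathcal E)}\le3\Lambda,\qquad nb\,\mathrm{KL}(\pi\|\pi_0)\le\Lambda,\qquad n\,\mathbb E_{a\sim\pi^b}D_2(Q_{a,w}\|P_{a,w})\le2\Lambda .$$

*Proof.* The law $\mathrm{Bin}(m,b/m)$ has mode $b$ and puts mass at least $1/2$ on $\{0,\dots,2b\}$. So it puts mass at least $1/(6b)$ on $b$. Since $\varepsilon b\ge1$,
$$\log(6b)\le2\log(1/\varepsilon)+\log(\varepsilon b)\le3\varepsilon b\log(1/\varepsilon),$$
which gives the first bound. The second follows from $\mathrm{KL}(\pi\|\pi_0)\le\varepsilon\log(1/\varepsilon)$.

In each of the $r$ columns, $Q_{a,w}$ and $P_{a,w}$ differ only in the variance along $a$, which is $1-\|a\|^2$ instead of $1$. Hence $D_2=-\frac r2\log(1-\|a\|^4)\le r\|a\|^4$. By (5),
$$r\,\mathbb E\|a\|^4\le\frac{b^2}{\varepsilon^2r}+\frac b{\varepsilon^3r}\le\frac{2b^2}{\varepsilon^2r}\le2\varepsilon b .\qquad∎$$

Under $Q_{a,w}$ with a Gaussian $w$, the labels are completely hidden from the worker.

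**Lemma B.2.** *Fix $a$. Draw $w\sim N(0,I_r)$ and then $Z\sim Q_{a,w}$. Then $Z\sim\gamma$, and given $Z$,*
$$w\sim N\big(Z^\top a,(1-\|a\|^2)I_r\big).$$

*Proof.* The pairs formed by $w_j$ and the $j$th column of $Z$ are independent and jointly Gaussian. The column has covariance $aa^\top+(I-aa^\top)=I$, and its covariance with $w_j$ is $a$. Gaussian conditioning gives the claim. ∎

### B.2 General protocols

**Lemma B.3.** *Let $a\sim\pi^b$ and $w\sim N(0,I_r)$ be independent. For every $E\subseteq\mathbb R^{b\times r}$ with $\gamma(E)>0$,*
$$\mathbb E_{a,w}\log\frac{\gamma(E)}{Q_{a,w}(E)}\le2v\log\frac1{\gamma(E)} .$$

*Proof.* Fix $a$, and let $\rho$ be the law of $w$ given $Z\in E$ in Lemma B.2. By Bayes' rule, $\rho$ has density $Q_{a,w}(E)/\gamma(E)$ with respect to $N(0,I_r)$. The expectation over $w$ is therefore $\mathrm{KL}(N(0,I_r)\|\rho)$.

Take $(Z,Z')$ from (4) and an independent $g\sim N(0,I_r)$. By Lemma B.2, $N(0,I_r)$ and $\rho$ are the laws of $Z^\top a+\sqrt{1-\|a\|^2}\,g$ and $Z'^\top a+\sqrt{1-\|a\|^2}\,g$, respectively. Joint convexity of the divergence gives
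$$\mathrm{KL}(N(0,I_r)\|\rho)\le\frac{\mathbb E\|(Z-Z')^\top a\|^2}{2(1-\|a\|^2)}\le\mathbb E\|(Z-Z')^\top a\|^2 .$$
The coupling does not depend on $a$, and $\mathbb Eaa^\top\preceq vI$. Averaging over $a$ and applying (4) proves the lemma. ∎

**Proposition B.4.** *Under (5), a general protocol with $B\le\varepsilon r\ell/160$ has $NR^2\ge c\,nb$.*

*Proof.* Let an active sample be $z/(3\sqrt\lambda)$, padded with zeros. For $\|w\|^2\le2r$, this distribution belongs to $\mathcal P_r$ and has mean
$$\mu_w=\frac{\sqrt\lambda(1-\varepsilon)}{3\sqrt r}\,w .$$
Condition on $\mathcal E$. By Lemma B.1, the failure probability is still at most $e^{3\Lambda-\ell}\le e^{-\ell/2}$.

Fix the shared string and the positions of the active samples. Each transcript $t$ then corresponds to a product set $\prod_iE_i(t)$ of latent matrices. Let $\mathsf T_w$ be the true law of the transcript, so that $\mathsf T_0(t)=\prod_i\gamma(E_i(t))$. For labels $a=(a_1,\dots,a_n)$, let $\mathsf P$ and $\mathsf Q$ be its laws under $\bigotimes_iP_{a_i,w}$ and $\bigotimes_iQ_{a_i,w}$.

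The chain rule and data processing give
$$\mathrm{KL}(\mathsf T_0\|\mathsf T_w)\le nb\,\mathrm{KL}(\pi\|\pi_0)+\mathbb E_{a\sim\pi^{nb}}\mathrm{KL}(\mathsf T_0\|\mathsf P).$$
Next, by Jensen's inequality,
$$\mathrm{KL}(\mathsf T_0\|\mathsf P)=2\,\mathrm{KL}(\mathsf T_0\|\mathsf Q)+\mathbb E_{\mathsf T_0}\log\frac{\mathsf Q^2}{\mathsf T_0\mathsf P}\le2\,\mathrm{KL}(\mathsf T_0\|\mathsf Q)+D_2(\mathsf Q\|\mathsf P).$$
Now draw $w\sim N(0,I_r)$ and apply Lemma B.3 to each $E_i(t)$. There are at most $2^B$ transcripts, so
$$\mathbb E_{a,w}\mathrm{KL}(\mathsf T_0\|\mathsf Q)\le2v\sum_t\mathsf T_0(t)\log\frac1{\mathsf T_0(t)}\le2vB .$$
Combining these bounds with Lemma B.1 yields
$$\mathbb E_w\mathrm{KL}(\mathsf T_0\|\mathsf T_w)\le3\Lambda+4vB\le\ell/20 .$$
The string and the positions have the same law for all $w$, so the bound also holds when they are appended to the transcript.

By Chebyshev's inequality, $r/2\le\|w\|^2\le2r$ with probability at least $1-8/r$. Hence some such $w$ has divergence at most $\ell/10$. Suppose that $R<\|\mu_w\|/2$. Then the event $\|\hat\mu\|\le R$ has probability at least $1/2$ under $\mathsf T_0$ and at most $e^{-\ell/2}$ under $\mathsf T_w$. By (3), the divergence is at least $\ell/4-\log2>\ell/10$, a contradiction. Thus $R^2\ge c\lambda=c\,nb/N$. ∎

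### B.3 One-round protocols

We first relate accurate estimation to the size of the posterior mean.

**Lemma B.5.** *Let $\mathbb E\|\theta\|^2=s^2$, and let $\hat\theta$ be a function of an observation $T$. Suppose that, with probability at least $0.91$, both $\|\theta\|\ge s/2$ and $\|\hat\theta-\theta\|\le s/4$. Then $\mathbb E\|\mathbb E[\theta\mid T]\|^2\ge s^2/200$.*

*Proof.* Let $e$ be a unit vector along $\hat\theta$. On the stated event, the angle between $e$ and $\theta$ is at most $\pi/6$, so $\langle e,\theta\rangle\ge\sqrt3s/4$. By Cauchy–Schwarz, the complement contributes at least $-0.3s$ to $\mathbb E\langle e,\theta\rangle$. Hence $\mathbb E\|\mathbb E[\theta\mid T]\|\ge\mathbb E\langle e,\theta\rangle\ge0.09s$. ∎

The next proof bounds the Fisher information of a message by its length, as in Barnes et al. (2020). Lemma B.2 then shows that little of this information concerns the mean.

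**Proposition B.6.** *Under (5), a one-round protocol with $B\le c\,\varepsilon rd$ has $NR^2\ge c\,nb$.*

*Proof.* For $U\in\mathbb R^{d\times r}$, let an active sample be
$$\frac{Uz+\sqrt r\,g'}{7\sqrt{\lambda d}},$$
with an independent $g'\sim N(0,I_d)$. Call $(U,w)$ *regular* if $\|U\|\le3\sqrt d$ and $r/2\le\|w\|^2\le2r$. In that case the second moment of a sample is at most $(5UU^\top+rI)/(49d)$, which has norm at most $1$ and trace at most $r$. So the distribution belongs to $\mathcal P_r$. Its mean is
$$\mu=\frac{\sqrt\lambda(1-\varepsilon)}{7\sqrt{rd}}\,Uw .\tag{6}$$

*Step 1: change of measure.* Let $\mathbb P$ be the joint law of all variables when $U$ and $w$ are independent standard Gaussians. Define $\mathbb Q$ by conditioning on $\mathcal E$, drawing the labels from $\pi$, and drawing each $Z_i$ from $Q_{a_i,w}$. By the chain rule and Lemma B.1, $\mathrm{KL}(\mathbb Q\|\mathbb P)\le6\Lambda\le\ell/40$.

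The event that $(U,w)$ is regular and $\|\hat\mu-\mu\|>R$ has $\mathbb P$-probability at most $e^{-\ell}$. By (3), its $\mathbb Q$-probability is at most $0.03$. Moreover, $\|Uw\|^2/\|w\|^2$ has law $\chi^2_d$. So $(U,w)$ is regular and $\|Uw\|^2\ge rd/4$, except with probability at most $8/r+e^{-d/2}+8/d\le0.02$.

Suppose that $R\le\sqrt\lambda/34$. Let $T$ collect the messages, the shared string and the positions of the active samples. By (6) and Lemma B.5, applied with $\theta=Uw$ and $s^2=rd$,
$$\mathbb E_{\mathbb Q}\big\|\mathbb E_{\mathbb Q}[Uw\mid T]\big\|^2\ge rd/200 .\tag{7}$$

*Step 2: integration by parts.* From now on we work under $\mathbb Q$, with the string and the positions fixed. Up to a known scale, worker $i$ observes $Y_i+W_i$. Here $Y_i=Z_iU^\top/\sqrt r$, and the $W_i$ are independent standard Gaussian $b\times d$ matrices. Its message is $T_i=\phi_i(Y_i+W_i)$. Define
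$$h_i(t\mid Y)=\Pr\big(\phi_i(Y+W_i)=t\big),$$
$$D_i=\nabla_Y\log h_i(T_i\mid Y_i)=\mathbb E[W_i\mid T_i,Y_i].$$
Given $U$, $w$ and $Z=(Z_1,\dots,Z_n)$, the matrices $D_i$ are independent and centered. By (4),
$$\mathbb E\big[\|D_i\|_F^2\mid U,Z_i\big]\le2\sum_th_i(t\mid Y_i)\log\frac1{h_i(t\mid Y_i)}\le2B_i .\tag{8}$$

The matrix $U$ is independent of $(Z,w)$. The likelihood $\prod_ih_i(t_i\mid Y_i)$ is a bounded smooth function of $U$ with bounded gradient. Gaussian integration by parts therefore gives
$$\mathbb E[U\mid T,Z,w]=\frac1{\sqrt r}\,\mathbb E\Big[\sum_iD_i^\top Z_i\,\Big|\,T,Z,w\Big].$$
Multiply by $w$ and apply Jensen's inequality. The cross terms vanish by conditional independence, so
$$\mathbb E\big\|\mathbb E[Uw\mid T]\big\|^2\le\frac1r\sum_i\mathbb E\|D_i^\top Z_iw\|^2 .\tag{9}$$

*Step 3: a message cannot target $w$.* Because there is only one round, $D_i$ is a function of $(U,Z_i,W_i)$. By Lemma B.2, $Z_i$ is standard Gaussian and independent of $a_i$, and
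$$\mathbb E[ww^\top\mid U,Z_i,W_i]=\mathbb E[ww^\top\mid Z_i]\preceq vZ_i^\top Z_i+I .$$
Since $b\le r$, we have $\mathbb E\|Z_i\|^4\le Cr^2$. Together with (8), this gives
$$\mathbb E\|D_i^\top Z_iw\|^2\le2B_i\,\mathbb E\big[v\|Z_i\|^4+\|Z_i\|^2\big]\le CB_ir/\varepsilon .$$
The right side of (9) is thus at most $CB/\varepsilon$, for every value of the string and the positions. This contradicts (7) when $B\le c\,\varepsilon rd$ with $c$ small enough. Hence $R>\sqrt\lambda/34$. ∎

### B.4 Completing the proofs

**Proof of Theorem 2.** The bound $NR^2\ge c(r+\ell)$ is the classical one for the family $N(\mu,I_r)$ with $\|\mu\|\le1$. It follows from Fano's inequality and (3), and holds without communication limits. It remains to obtain the third term.

Set $1/\varepsilon=c_1A$ for a small constant $c_1\le1$. If $c_1A<6$, the third term is $O(\ell)$ and we are done. Otherwise let
$$b=\Big\lfloor\frac{\ell}{240\,n\varepsilon\log(1/\varepsilon)}\Big\rfloor .$$
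If $b<1/\varepsilon$, then $\ell\le480\,n\log(1/\varepsilon)$. Using $B\ge nd$ and $r\le d$,
$$\frac{\ell A}{\log(2+A)}\le480\,nA\le\frac{480\,nr(d+\ell)}B\le480(r+\ell),$$
and we are done again.

In the remaining case (5) holds. Indeed, $A\le A_0$ gives $b\le\ell A/n\le m$ and $b/\varepsilon^3\le\ell A^4/n\le r$. For a general protocol, $B\le r\ell/A=c_1\varepsilon r\ell$, so Proposition B.4 applies. For a one-round protocol, $B\le2c_1\varepsilon r\max\{d,\ell\}$, so Proposition B.6 or B.4 applies. In each case,
$$NR^2\ge c\,nb\ge\frac{c'\ell A}{\log(2+A)} .\qquad∎$$

**Proof of Corollary 1.** The upper bounds follow from Theorem 1.

We first check that $B\ge c\,nd/\alpha$. For mean squared error this bound is due to Braverman et al. (2016). We derive our version by the method of Barnes et al. (2020). Take $r=d$ and samples from $N(\mu,I_d)$, where $\mu\sim N(0,\sigma^2I_d)$ and $\sigma^2=32\alpha/N$. For large $n_0$, we have $\sigma^2d/2\le\|\mu\|^2\le1$ with probability at least $1-8/d$. Also $R\le\sigma\sqrt d/4$. Lemma B.5 then gives
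$$\mathbb E\|\mathbb E[\mu\mid T]\|^2\ge\sigma^2d/200,$$
where $T$ is the transcript together with the string.

Fix the string. The likelihood of a transcript is $p=\prod_ih_i$, where $h_i$ is the probability of worker $i$'s side of the product set. Let $\bar W_i$ be the sum of that worker's noise vectors divided by $\sqrt m$. Then
$$\nabla_\mu\log h_i=\sqrt m\,\mathbb E[\bar W_i\mid T,\mu].$$
The workers' data are independent given $(T,\mu)$. So for $i\ne j$, the expected inner product of these scores is $m\,\mathbb E\langle\bar W_i,\bar W_j\rangle=0$. By (4),
$$\mathbb E\|\nabla_\mu\log p\|^2\le2m\,\mathbb E\log(1/p)\le2mB .$$
Integration by parts gives $\mathbb E[\mu\mid T]=\sigma^2\,\mathbb E[\nabla_\mu\log p\mid T]$. Hence $2\sigma^4mB\ge\sigma^2d/200$, that is, $B\ge c\,nd/\alpha$.

Now apply Theorem 2 with $r=\lfloor\ell\rfloor$ and budget $B'=\max\{B,nd\}$. Since $NR^2\le2\alpha\ell$, it forces $A\le A_1$ for a constant $A_1$ that depends only on $\alpha$. For large $n_0$ we have $A_0>A_1$. Therefore $B'\ge r\ell/A_1$ for general protocols, and $B'\ge rd/A_1$ for one-round protocols. The first part shows that $B\ge cB'/\alpha$, which proves both lower bounds. ∎
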